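# Renewal Estimates for Finite-Stage Dynamic Programs, and Best Estimates for Finite State Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that value iteration for a stationary dynamic program has been stopped after $k$ steps, although the horizon $N$ of interest is much larger. What do the value functions $V^0,\dots,V^k$ tell us about $V^N$? Hinderer [7], continuing work of MacQueen [14] and Porteus [16], gave an answer for every discount factor $\beta>0$. His main theorem bridges the distance from $k$ to $N$ in steps of a fixed length $c$ and charges each step with the supremum or infimum of $V^k-V^{k-c}$. He proved that the result is best within a class of estimates of the same kind.

That derivation uses only the isotony of the optimal reward operator and its behaviour under addition of constants. The operator is also convex. We use this to replace the fixed step by a random one, and we then ask how far any estimate can go. The results are as follows.

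(i) For Borel state and action spaces, bounded rewards and arbitrary $\beta>0$, we obtain a family of explicit two-sided *renewal estimates* (Theorem 4.2). Hinderer's estimate is the case of a one-point step distribution.

(ii) Let the state space be finite, and let one decision function, with transition matrix $P$, be optimal for all large numbers of remaining stages. Delete one eigenvalue $1$ of $P$. Among the other eigenvalues, let $\rho$ be the largest modulus and $\mu$ the largest *positive real* value, with $\mu=0$ if there is none. Assume that $\beta\rho<1$, or that $\beta=1$ and $P$ is irreducible. Then a suitable renewal estimate has the geometric rate $\beta\mu$ in $k$, in place of the classical rate $\beta\rho$. If $\mu=0$, it is **exact for all horizons after finitely many iterations** (Theorem 4.4).

(iii) Both rates are sharp in the following situation: the decision function is optimal from the start, $P$ is positive, $\beta\rho<1$, and the eigenvalue concerned is present in $V^1-V^0$. No estimate in Hinderer's whole admissible class then has a better rate than $\beta\rho$, and no estimate whatever based on $V^0,\dots,V^k$ has a better rate than $\beta\mu$ (Theorem 4.5).

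(iv) For finite state spaces we determine the largest and the smallest value of $V^N(s)$ compatible with the computed functions (Theorem 5.1). The largest is attained on the given state space, and the smallest after duplication of states. For a finite discounted program with a unique optimal decision function and large $k$, one suitably chosen auxiliary function makes the two values coincide, whatever the eigenvalues are (Theorem 5.2).

Sections 2 and 3 contain the model and the earlier results. Sections 4 and 5 prove the statements above. Section 6 carries the bounds over to policies, and Section 7 treats a small replacement problem.

## 2. The Model

We use the model of [7, Section 2]. The state space $S$ and the action space $A$ are Borel spaces. The measurable set $D\subset S\times A$ of admissible pairs has sections $D(s)$ and contains the graph of a measurable map. Such maps $f:S\to A$ are called *decision functions*. The transition law $q$ is a Markov kernel from $D$ to $S$. The reward $r$ and the terminal reward $V^0$ are bounded and measurable, and $\beta\in(0,\infty)$.

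For bounded universally measurable $v$ put

$$Lv(s,a):=r(s,a)+\beta\int q(s,a,dt)\,v(t),$$

$$Uv(s):=\sup_{a\in D(s)}Lv(s,a),\qquad U_fv(s):=Lv(s,f(s)).$$

The operators $U$ and $U_f$ are isotone, and adding a constant $\alpha$ to $v$ adds $\beta\alpha$ to its image. We call $f$ a *maximizer* of $v$ if $U_fv=Uv$.

A policy $\pi=(f_N,\dots,f_1)$ uses $f_n$ when $n$ stages remain. Its expected reward is $V_\pi^N=U_{f_N}\cdots U_{f_1}V^0$. As in [7], the value functions $V^n$ are bounded and universally measurable and satisfy $V^{n+1}=UV^n$.

We write

$$\operatorname{sp}v:=\sup v-\inf v,\qquad \beta_n:=\sum_{i=0}^n\beta^i,\qquad \beta_{-1}:=0 .$$

The *width* of an estimate is its upper bound minus its lower bound. Throughout, $k\ge1$.

## 3. A Review of Earlier Estimates

(i) Let $1\le c\le k<N$, and write $N-k=nc+t$ with $1\le t\le c$. The estimate of Hinderer [7, Theorem 4.9] is

$$\sum_{i=0}^n\beta^{t+ic}\,\inf(V^k-V^{k-c})\le V^N-V^{k+t-c}\le\sum_{i=0}^n\beta^{t+ic}\,\sup(V^k-V^{k-c}).\tag{3.1}$$

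Its width also bounds the loss of a periodically continued policy [7, Theorem 6.1].

(ii) Estimate (3.1) belongs to the following class, called $E_1$ in [7]. Choose a finite chain of nonnegative integers which begins with some $i_0\le k$ and ends with $N$. For each link $(i,j)$ of the chain choose an integer $h\ge0$ with $\max(i,j)-k\le h\le\min(i,j)$. Then

$$\sum_{\text{links}}\beta^h\inf(V^{j-h}-V^{i-h})\le V^N-V^{i_0}\le\sum_{\text{links}}\beta^h\sup(V^{j-h}-V^{i-h}).\tag{3.2}$$

(iii) The finite-stage theory was continued by Hinderer and Hübner [8] and by Hübner [9], who admits bounded transition measures. Waldmann [23] gave an operator-theoretic framework for extrapolation bounds. For the infinite horizon, Porteus [17] sharpened the bounds by using information on the transition law. Theorem 5.1 below permits a comparison with all estimates at once, as far as they use only the information admitted there.

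(iv) For finite state spaces and a unique optimal policy, relative values converge at the rate $\beta\rho$. This is due to Morton and Wecker [15]; see Bray [4] for a complete proof and Lee [11] for a recent refinement.

Extrapolation and combinations of several iterates are familiar means of acceleration. Examples are [3, 18], Anderson mixing with free or convex weights [5, 13], momentum [1] and anchoring [12]. These methods alter the iteration in order to approach the infinite-stage solution. We share with Anderson mixing the idea of making a combination of residuals small, but use it to enclose the unaltered sequence $(V^N)$.

(v) Lemma 4.3 is a variant of known results on linear recursions with nonnegative coefficients; see Roitman and Rubinstein [20] and the correction in [2]. We prove the version needed here. The extremal models of Section 5 are analogous to the inner and outer bounds of nonparametric production analysis [22], and the lower one leads to a max–min recursion as in robust dynamic programming [10].

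## 4. Estimates for $V^N$ by Extrapolation with Random Steps

**A.** Fix $c,d\in\mathbb N$ and positive numbers $p_1,\dots,p_d$ with sum one. Assume $k\ge c$ if $d=1$, and $k\ge(d+1)c$ if $d\ge2$. Put

$$\bar p_j:=\sum_{i>j}p_i,\qquad \kappa:=\max_{1\le j\le d}\frac{\bar p_j}{p_j},\qquad R^n:=V^n-\sum_{j=1}^dp_jV^{n-jc}\quad(n\ge dc).$$

For $d=1$ we have $\kappa=0$, and we put $\eta:=0$. For $d\ge2$ put

$$\eta:=\max_{k-c\le\nu<k}\bigl(\beta\sup R^\nu-\inf R^{\nu+1}\bigr).\tag{4.1}$$

We continue the computed functions by the linear recursion

$$W^n:=V^n\quad(0\le n\le k),\qquad W^n:=\sum_{j=1}^dp_jW^{n-jc}\quad(n>k).$$

Consider a particle on the integers which makes independent downward jumps, of length $jc$ with probability $p_j$. If it starts at $n$, then $W^n$ is the expectation of $V^i$, where $i$ is its first position $\le k$. Let $u_n$ be the probability that the particle visits the point at distance $n$ below its starting point. Thus $u_0=1$, $u_n=0$ for $n<0$, and $u_n=\sum_jp_ju_{n-jc}$ for $n>0$. Finally put $\sigma_n:=\sum_{i=1}^n\beta^iu_{n-i}$, so that

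$$\sigma_0=0,\qquad\sigma_{n+1}=\beta(\sigma_n+u_n),\qquad\sigma_n\le\beta\beta_{n-1}.\tag{4.2}$$

Convexity gives an upper bound for $UW^n$ directly. The following lemma shows that the loss in the convexity inequality is itself controlled by the computed functions.

**Lemma 4.1.** *We have $\eta\ge0$, and for every $n\ge k$,*

$$W^{n+1}+\beta u_{n-k}\inf R^k-\kappa\eta\;\le\;UW^n\;\le\;W^{n+1}+\beta u_{n-k}\sup R^k.\tag{4.3}$$

*Let $\nu$ be determined by $\nu\equiv n\pmod c$ and $k-c\le\nu<k$. If $f$ is a maximizer of $V^\nu$, then the first inequality also holds with $U_f$ in place of $U$.*

*Proof.* (a) Start the particle at $n$. Its first position strictly below $k$ is one of the points $\nu-jc$, $0\le j<d$. Denote the corresponding probabilities by $b_j$. The point $\nu-jc$ must be reached by a jump of length $(i+j)c$ from a point $\nu+ic$ with $i\ge1$, and each such point is visited at most once. Hence

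$$b_j\le\sum_{i=1}^{d-j}p_{i+j}=\bar p_j\le\kappa p_j,\qquad1\le j<d.\tag{4.4}$$

Shifting the path by one unit gives

$$W^{n+1}=\sum_{j=0}^{d-1}b_jV^{\nu+1-jc}.$$

The first position $\le k$ and the first position $<k$ differ only when the particle visits $k$, and then they differ by one jump. Therefore

$$W^n=\sum_{j=0}^{d-1}b_jV^{\nu-jc}+u_{n-k}R^k.$$

(b) Fix $(s,a)\in D$. Whenever $j\ge0$ and $jc\le\nu$, put

$$e_j:=V^{\nu+1-jc}(s)-LV^{\nu-jc}(s,a)\ge0.$$

Since $L$ is affine, part (a) yields

$$LW^n(s,a)=W^{n+1}(s)-\sum_{j=0}^{d-1}b_je_j+\beta u_{n-k}\int q(s,a,dt)R^k(t).\tag{4.5}$$

This proves the second inequality in (4.3).

(c) If $d\ge2$, then $dc\le\nu$, and

$$\sum_{j=1}^dp_je_j-e_0=\beta\int q(s,a,dt)R^\nu(t)-R^{\nu+1}(s)\le\eta.\tag{4.6}$$

Together with (4.4) this gives

$$\sum_{j=0}^{d-1}b_je_j\le(1+\kappa)e_0+\kappa\eta.$$

The last inequality is trivial for $d=1$. By the choice of $a$ we can make $e_0$ arbitrarily small, and $e_0=0$ for $a=f(s)$. The lower bounds now follow from (4.5), and $\eta\ge0$ follows from (4.6). ∎

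**Theorem 4.2.** *For all $N>k$,*

$$\sigma_{N-k}\inf R^k-\kappa\eta\,\beta_{N-k-1}\;\le\;V^N-W^N\;\le\;\sigma_{N-k}\sup R^k.\tag{4.7}$$

*The width of this estimate satisfies*

$$\varepsilon(N,k):=\sigma_{N-k}\operatorname{sp}R^k+\kappa\eta\,\beta_{N-k-1}\le(\beta\operatorname{sp}R^k+\kappa\eta)\,\beta_{N-k-1}.\tag{4.8}$$

*For $d=1$, estimate (4.7) is (3.1).*

*Proof.* Estimate (4.7) is trivial for $N=k$. Suppose it holds for $N=n$. Add $W^n$, apply $U$, and use Lemma 4.1. By (4.2) and $\beta_{n-k}=1+\beta\beta_{n-k-1}$, the result is (4.7) for $N=n+1$. Inequality (4.8) follows from (4.2).

If $d=1$, then $u_i$ is one for the nonnegative multiples $i$ of $c$ and zero otherwise. In the notation of (3.1) we then have $W^N=V^{k+t-c}$, $R^k=V^k-V^{k-c}$ and $\sigma_{N-k}=\sum_{i=0}^n\beta^{t+ic}$. ∎

*Remark 1.* The estimate uses only $\beta$ and $V^0,\dots,V^k$. The number $\sigma_{N-k}$ and the weights of the $V^i$ in $W^N$ satisfy scalar linear recursions. They can be found by $O(\log N)$ multiplications of matrices of order at most $dc+1$, regardless of the sizes of $S$ and $A$.

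**B.** We next show what can be gained by the choice of $p$.

**Lemma 4.3.** *Let $\chi$ be a real monic polynomial whose zeros lie in the open unit disc but not in $[0,1)$. Then there are $d\in\mathbb N$ and positive $p_1,\dots,p_d$ with sum one such that $\chi$ divides*

$$Q(z):=\sum_{j=0}^{d-1}\bar p_jz^{d-1-j}.$$

*Proof.* If $\chi=1$, take $d=1$. Otherwise we use Pólya's theorem [6, Theorem 56] in one variable: if a real monic polynomial is positive on $[0,\infty)$, then its product with a sufficiently high power of $1+z$ has only positive coefficients. Thus $\chi$ has a multiple $H$, of degree $e$ say, whose $e+1$ coefficients are positive and have sum one.

Write $[F]$ for the remainder of a polynomial $F$ under division by $\chi$. Its degree is less than $e$. Multiplication by $z$ modulo $\chi$ has spectral radius less than one, so $[z^d]\to0$ as $d\to\infty$. For $d>e+1$ and $\xi>0$ put

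$$G:=\xi(z^{e+1}+\dots+z^{d-1}),\qquad G_1:=G+[z^d-G],\qquad G_2:=G_1+(1-G_1(1))H.$$

Choose first $d$ large and then $\xi$ small. The coefficients of $G_2$ up to degree $e$ are then as close as we please to those of $H$, and the remaining ones equal $\xi$. Hence $G_2=\sum_{j=1}^dp_jz^{d-j}$ with all $p_j>0$.

By construction $G_2(1)=1$, and $\chi$ divides $z^d-G_2=(z-1)Q$. Since $\chi(1)\ne0$, it divides $Q$. ∎

For the rest of this section we use the turnpike condition

> **(T)** $S$ is finite, and some decision function $f$ is a maximizer of $V^n$ for all $n\ge T$.

It holds for some $T$ whenever $S$ and $A$ are finite, $\beta<1$, and $V:=\lim V^n$ has only one maximizer. Indeed, that decision function is then a maximizer of every function near $V$ (cf. Shapiro [21]).

Let $P$ be the transition matrix of $f$, and let $\Sigma$ be the list of its eigenvalues, with multiplicities, after one eigenvalue $1$ has been deleted. This is the spectrum of $P$ on the quotient $X$ of $\mathbb R^S$ by the constants, a space on which $\operatorname{sp}$ is a norm. Put

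$$\rho:=\max\bigl(\{|\lambda|:\lambda\in\Sigma\}\cup\{0\}\bigr),\qquad\mu:=\max\bigl((\Sigma\cap(0,1])\cup\{0\}\bigr).$$

With $B:=\beta P$ and $\Delta:=V^{T+1}-V^T$ we have

$$V^{n+1}-V^n=B^{n-T}\Delta,\qquad n\ge T.\tag{4.9}$$

**Theorem 4.4.** *Assume (T) and one of the following:*

(a) *$\beta\rho<1$ and $c=1$;*

(b) *$\beta=1$, and $P$ is irreducible with period $c$.*

*Then there are $d$ and $p$, depending only on $\beta$ and $P$, for which the following statements hold.*

(i) *If $\mu>0$ has multiplicity $m$ in $\Sigma$, then there is a constant $C$ such that*

$$\varepsilon(N,k)\le Ck^{m-1}(\beta\mu)^k\beta_{N-k-1}\qquad\text{for all }N>k\ge T+(d+1)c.$$

(ii) *If $\mu=0$, then $\varepsilon(N,k)=0$ for all $N>k\ge T+(d+1)c+|S|$.*

*Proof.* In case (b) we use the Perron–Frobenius theorem. The eigenvalues of $P$ of modulus one are the $c$th roots of unity, and they are simple. Moreover, the spectrum, with multiplicities, is invariant under multiplication by these roots.

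Let $\chi(z)$ be the product of the factors $z-(\beta\lambda)^c$ over all $\lambda\in\Sigma$ with $\lambda^c\notin[0,1]$. In both cases $\chi$ satisfies the hypothesis of Lemma 4.3, and we take $d$ and $p$ from that lemma. Summation by parts and (4.9) give, for $n\ge T+dc$,

$$R^n=\sum_{j=0}^{d-1}\bar p_j\bigl(V^{n-jc}-V^{n-(j+1)c}\bigr)=B^{n-dc-T}F(B)\Delta,\tag{4.10}$$

where $F(z):=Q(z^c)(1+z+\dots+z^{c-1})$.

Decompose the complexification of $X$ into the generalized eigenspaces of $P$. Since $\chi$ divides $Q$, the operator $F(B)$ annihilates the space belonging to $\lambda$ whenever $\lambda^c\notin[0,1]$. In case (b) its second factor also annihilates the spaces with $|\lambda|=1$.

For every remaining $\lambda$, the number $|\lambda|$ belongs to $\Sigma$ and has the same multiplicity as $\lambda$. In case (a) this holds because $\lambda=|\lambda|$, and in case (b) it follows from the invariance of the spectrum. In particular $|\lambda|\le\mu$. The Jordan form and (4.10) now give

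$$\operatorname{sp}R^n=O\bigl(n^{m-1}(\beta\mu)^n\bigr)\quad\text{if }\mu>0,$$

and $\operatorname{sp}R^n=0$ for $n\ge T+dc+|S|$ if $\mu=0$.

Finally, (4.10) implies $R^{\nu+1}=\beta PR^\nu\ge\beta\inf R^\nu$ for $\nu\ge k-c$. Hence $\eta\le\beta\max_{k-c\le\nu<k}\operatorname{sp}R^\nu$. Both assertions follow from (4.8). ∎

*Remark 2.* Once $c$ is chosen, neither $P$ nor $T$ has to be known. For $k\ge3c$ take $d=\lfloor k/c\rfloor-1$, define $\eta$ by (4.1), and minimize $\beta\operatorname{sp}R^k+k\eta$ subject to

$$p_j\ge0,\qquad\sum_jp_j=1,\qquad\bar p_j\le kp_j\quad(1\le j\le d).$$

For finite $S$ this is a linear program which does not involve $N$. A feasible $p$ is positive on an initial segment and zero afterwards. Theorem 4.2 therefore applies to it with $\kappa\le k$, and the width is at most $\beta_{N-k-1}$ times the objective. For large $k$ the vector of Theorem 4.4, completed by zeros, is feasible. The minimizer thus satisfies (i) with $k^m$ in place of $k^{m-1}$, or has width zero in case (ii), for all large $k$.

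**C.** We now prove lower bounds for the errors. Call $\lambda\in\Sigma$ *visible* if there is a complex row vector $\ell$ with $\ell P=\lambda\ell$ and $\ell\Delta\ne0$.

**Theorem 4.5.** *Assume (T) with $T=0$. Assume also that $\beta\rho<1$ and that all entries of $P$ are positive.*

(i) *Let $\rho>0$, and let some eigenvalue of modulus $\rho$ be visible. Then there is $C>0$ such that, for all $N>k$ and all $s$, both bounds for $V^N(s)$ given by any estimate (3.2) differ from $V^N(s)$ by at least*

$$C(\beta\rho)^k\beta_{N-k-1}.$$

(ii) *Let $\mu>0$ be visible. Then there is $C>0$ with the following property. For every $k$ one can add one action in each state so that $V^0,\dots,V^k$ are unchanged, while the new value functions satisfy*

$$\tilde V^N\ge V^N+C(\beta\mu)^k\beta_{N-k-1}\qquad\text{for all }N>k.$$

*Consequently, every estimate which uses only $\beta,V^0,\dots,V^k$ and is valid for all programs on $S$ has width at least $C(\beta\mu)^k\beta_{N-k-1}$ for these data.*

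*Proof.* Let $\delta>0$ be the smallest entry of $P$. Every entry of $P^h$, $h\ge1$, is at least $\delta$. Also $\rho<1$, so a left eigenvector belonging to a member of $\Sigma$ annihilates the constants.

(i) Put $\theta:=\beta\rho$. Let $\ell$ belong to a visible eigenvalue $\lambda$ of modulus $\rho$, and put $z:=\beta\lambda$. By (4.9), for $i<j$,

$$\ell(V^j-V^i)=z^i\,\frac{1-z^{j-i}}{1-z}\,\ell\Delta.$$

We have $|1-z^{j-i}|\ge1-\theta$ and $|\ell v|\le\|\ell\|_1\operatorname{sp}v$. Hence there is $C_1>0$ with

$$\operatorname{sp}(V^j-V^i)\ge C_1\theta^i\qquad\text{for all }i<j.\tag{4.11}$$

Consider a link $(i,j)$ in (3.2), with shift $h$, and put $v:=V^{j-h}-V^{i-h}$. Then $V^j-V^i=\beta^hP^hv$. The error of the upper bound is therefore the sum over all links of the nonnegative functions $\beta^h(\sup v-P^hv)$.

If $j>\max(i,k)$, then $h\ge j-k\ge1$, and (4.11) gives

$$\beta^h(\sup v-P^hv)\ge\delta\beta^h\operatorname{sp}v\ge\delta C_1\theta^i\rho^{-h}\ge\delta C_1\theta^i\rho^{k-j}.$$

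On the other hand,

$$\theta^k\sum_{n=i+1}^j\beta^{n-k}=\sum_{n=i+1}^j\theta^n\rho^{k-n}\le\frac{\theta}{1-\theta}\,\theta^i\rho^{k-j}.$$

The chain leads from $i_0\le k$ to $N$, so the intervals $(i,j]$ of these links cover $\{k+1,\dots,N\}$. Summation proves the assertion for the upper bound. For the lower bound, replace $\sup v-P^hv$ by $P^hv-\inf v$.

(ii) Choose a real $\ell$ with $\ell P=\mu\ell$, $\ell\Delta>0$ and $\max_t|\ell(t)|\le\delta$. By (4.9),

$$\ell(V^{n+1}-V^n)=(\beta\mu)^n\ell\Delta>0.$$

In state $s$ add an action with the probability vector $P(s,\cdot)+\ell$ and the reward $r(s,f(s))-\beta\ell V^{k-1}$. Applied to $V^n$, this action yields

$$V^{n+1}(s)+\beta\ell(V^n-V^{k-1}).$$

For $n<k$ this is at most $V^{n+1}(s)$, so $V^0,\dots,V^k$ are unchanged. For $n\ge k$ it is at least $V^{n+1}(s)+\gamma$, where $\gamma:=\beta(\beta\mu)^{k-1}\ell\Delta$. Induction gives $\tilde V^N\ge V^N+\gamma\beta_{N-k-1}$. A valid estimate must enclose both $V^N$ and $\tilde V^N$. ∎

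Under the hypotheses of part (i), and for $\mu<\rho$, the ratio of the width of (4.7) to the smallest error obtainable from (3.2) thus tends to zero geometrically in $k$, uniformly in $N$. If $\mu=\rho$ there is no gain in rate, and under the hypotheses of part (ii) none is possible. If $\mu$ is moreover simple, part (ii) and Theorem 4.4(i) agree up to a constant factor. For $T>0$, Theorem 4.5 applies to the program restarted with terminal reward $V^T$.

## 5. Best Estimates for $V^N$ and the Use of Auxiliary Functions

In this section $S$ is finite. Condition (T) is not assumed.

**A.** Suppose that we know finitely many *test functions* $v_0,\dots,v_l$ and their images $v_j':=Uv_j$, where $l\ge k-1$ and $v_j=V^j$ for $j<k$. Any further test functions are *auxiliary functions* in the sense of [7, Section 5].

We also admit prior information. For each $s$ we are given a compact set $\mathcal Q(s)$ of probability row vectors which contains $q(s,a,\cdot)$ for all $a\in D(s)$. Without such information, $\mathcal Q(s)$ is the whole simplex.

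Consider a second program, with finite state space $\hat S$, operator $\hat U$ and discount factor $\beta$, together with a surjection $\tau:\hat S\to S$. We call it *compatible* if

- $\hat V^0=V^0\circ\tau$, and $\hat U(v_j\circ\tau)=v_j'\circ\tau$ for all $j$;
- the image under $\tau$ of each transition distribution at $\hat s$ lies in $\mathcal Q(\tau\hat s)$.

Thus its data are ours, except that states may be duplicated. Duplication changes no supremum or infimum over the states, so it leaves estimates such as (3.2) and (4.7) unchanged.

For $y\in\mathcal Q(s)$, the largest reward that the data allow is

$$r^*(s,y):=\min_j\bigl(v_j'(s)-\beta yv_j\bigr).$$

Let $M_j(s)$ be the compact set of those $y\in\mathcal Q(s)$ for which the index $j$ attains this minimum. The proof below shows that it is nonempty. Define

$$\overline Uv(s):=\max_j\max_{y\in M_j(s)}\bigl(r^*(s,y)+\beta yv\bigr),\qquad
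\underline Uv(s):=\max_j\min_{y\in M_j(s)}\bigl(r^*(s,y)+\beta yv\bigr).\tag{5.1}$$

For $N\ge k$ put $\overline V^N:=\overline U^{N-k}V^k$ and $\underline V^N:=\underline U^{N-k}V^k$.

**Theorem 5.1.** (i) *Every compatible program, in particular the given one, satisfies*

$$\underline V^N\circ\tau\le\hat V^N\le\overline V^N\circ\tau,\qquad N\ge k.\tag{5.2}$$

(ii) *There is a compatible program on $S$ itself whose value function is $\overline V^N$ for every $N\ge k$.*

(iii) *For every $N>k$ there is a compatible program on $S\times\{k,\dots,N\}$ with $\hat V^N(s,N)=\underline V^N(s)$ for all $s$.*

*Proof.* (i) Fix $\hat s$ and put $s:=\tau\hat s$. With each action at $\hat s$ associate the pair $(x,y)$ consisting of its reward and the image of its transition distribution. The closure $G$ of the set of these pairs is compact, and

$$\hat U(v\circ\tau)(\hat s)=\max_{(x,y)\in G}(x+\beta yv).$$

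By compatibility, $x\le r^*(s,y)$ on $G$. For each $j$, some pair in $G$ satisfies $x+\beta yv_j=v_j'(s)$. For this pair, $x=r^*(s,y)$ and $y\in M_j(s)$. Since the sets $M_j(s)$ cover $\mathcal Q(s)$, we obtain

$$(\underline Uv)\circ\tau\le\hat U(v\circ\tau)\le(\overline Uv)\circ\tau\qquad\text{for all }v.\tag{5.3}$$

Compatibility also gives $\hat V^k=V^k\circ\tau$. Induction and the isotony of $\hat U$ prove (5.2).

(ii) Admit in state $s$ every $y\in\mathcal Q(s)$ as an action, with reward $r^*(s,y)$ and transition distribution $y$. The operator of this program is $\overline U$. It is compatible because

$$r^*(s,y)+\beta yv_j\le v_j'(s),\quad\text{with equality for }y\in M_j(s).\tag{5.4}$$

(iii) For $k<n\le N$ let $y_j(s,n)$ minimize $r^*(s,y)+\beta y\underline V^{n-1}$ over $M_j(s)$. Choose $y_j(s,k)\in M_j(s)$ arbitrarily. In state $(s,n)$ admit the actions $y_0(s,n),\dots,y_l(s,n)$. Action $y$ earns $r^*(s,y)$ and leads to $(t,\max(n-1,k))$ with probability $y(t)$.

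With $\tau(s,n):=s$ and terminal reward $V^0\circ\tau$, this stationary program is compatible by (5.4). Hence $\hat V^k(s,k)=V^k(s)$. Induction on $n$, using (5.1), gives $\hat V^n(s,n)=\underline V^n(s)$. ∎

*Remark 3.* It follows that (5.2) is at least as good, in every state and for every horizon, as any generally valid estimate which uses only the stated information and is unchanged by duplication of states. For the upper bound the last proviso is unnecessary. We do not claim that the lower bound is always attained on $S$ itself. The proof does not use that $y$ has total mass one, so it also covers bounded transition measures as in [9].

*Remark 4.* If the sets $\mathcal Q(s)$ are polytopes, (5.1) is evaluated by linear programming, but this has to be done $N-k$ times. For long horizons (4.7) is the cheaper estimate. Theorem 4.5(ii) describes a situation in which it already has the best possible rate.

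**B.** Positive eigenvalues limit the rate because, in the corresponding direction, all iterates approach their limit from one side. This suggests an auxiliary function on the other side.

Let $w$ solve $Uw=w+g$ for some constant $g$. The estimates of [7, Theorem 5.4], which use $w$ itself, have width $\beta^{N-k}\operatorname{sp}(V^k-w)$. We use a reflection about $w$ instead.

**Theorem 5.2.** *Let $S$ and $A$ be finite. Assume that $Uw=w+g$, that $w$ has only one maximizer $f$, and that $\operatorname{sp}(V^n-w)\to0$. Put $h:=\lfloor k/2\rfloor$ and use the single auxiliary function*

$$v_k:=2w-\frac1{|S|}\sum_{i=0}^{|S|-1}V^{h+i}.$$

*Then, for all sufficiently large $k$, we have $\underline V^N=V^N=\overline V^N$ for every $N\ge k$.*

For $\beta<1$ one may take $w=\lim V^n$, and only the uniqueness of the maximizer has to be assumed.

*Proof.* (a) There is $\xi>0$ such that $U=U_f$ on $O:=\{v:\operatorname{sp}(v-w)<\xi\}$. Choose $T$ with $V^n\in O$ for $n\ge T$. Define $B$ and $X$ as in Section 4B, and let $x_n\in X$ be the class of $V^n-w$. Then $x_{n+1}=Bx_n$ for $n\ge T$.

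Let $K_n$ be the convex hull of $x_n,\dots,x_{n+|S|-1}$ and the negative of their mean. Then $K_{n+1}=BK_n$ for $n\ge T$. The origin is a convex combination of all the generating points of $K_T$ with positive weights, so it belongs to the relative interior $\operatorname{ri}K_T$. By the Cayley–Hamilton theorem, every $x_n$ with $n\ge T$ lies in the linear hull of $K_T$. Since $x_n\to0$, there is $j_0$ such that $x_{T+j}\in\operatorname{ri}K_T$ for $j\ge j_0$.

Take $k$ so large that $h\ge T$ and $k-1-h\ge\max(j_0,|S|)$. A linear map carries the relative interior of a convex set onto the relative interior of its image [19, Theorem 6.6]. Applying $B^{h-T}$, we obtain

$$x_n\in\operatorname{ri}K_h\qquad\text{for all }n\ge k-1.\tag{5.5}$$

Each generating point of $K_h$ is the class of $v_j-w$ for some test function $v_j\in O$.

(b) Fix $s$ and $y\in\mathcal Q(s)$. The affine function $\phi(v):=U_fv(s)-\beta yv$ is unchanged by adding constants to $v$. We may therefore regard it as a function of the class of $v-w$. At the generating points of $K_h$ its values are $v_j'(s)-\beta yv_j\ge r^*(s,y)$. Hence $\phi\ge r^*(s,y)$ on $K_h$, and (5.5) gives

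$$r^*(s,y)+\beta yV^n\le V^{n+1}(s),\qquad n\ge k.\tag{5.6}$$

Thus $\overline UV^n\le V^{n+1}$.

If $y\in M_{k-1}(s)$, then $\phi$ attains the value $r^*(s,y)$ at $x_{k-1}\in\operatorname{ri}K_h$. An affine function with a minimum in the relative interior is constant on the set. So equality holds in (5.6) for all such $y$, and $\underline UV^n\ge V^{n+1}$.

By (5.3), both operators map $V^n$ to $V^{n+1}$ for every $n\ge k$. ∎

## 6. Estimates for Extrapolated Policies

We return to general state spaces. Assume that $\varphi_{\nu+1}$ is a maximizer of $V^\nu$ for $0\le\nu<k$. The policy of [7, Theorem 6.1] is obtained by putting $\varphi_n:=\varphi_{n-c}$ for $n>k$. The case $d=1$ of the next theorem is the bound given there.

**Theorem 6.1.** *For every choice of $c,d,p$ as in Section 4A, the policy $\pi:=(\varphi_N,\dots,\varphi_1)$ satisfies*

$$0\le V^N-V_\pi^N\le\varepsilon(N,k).$$

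*Proof.* We have $U_{\varphi_k}\cdots U_{\varphi_1}V^0=V^k$. For $n\ge k$, and $\nu$ as in Lemma 4.1, the function $\varphi_{n+1}=\varphi_{\nu+1}$ is a maximizer of $V^\nu$. By the last assertion of that lemma, the induction in Theorem 4.2 proves the lower bound in (4.7) for $V_\pi^N$. Subtract it from the upper bound for $V^N$. ∎

For finite $S$ we can find the best guarantee obtainable from the maximizers already computed. The choice among them may then depend on the state.

**Theorem 6.2.** *In the setting of Section 5A, let $f_j$ be a maximizer of $v_j$ for each $j$, and let $N>k$.*

(i) *When $n>k$ stages remain and the state is $s$, let $\pi$ use the action $f_j(s)$, where $j$ attains the outer maximum in $\underline U\,\underline V^{n-1}(s)$. In the last $k$ stages let it use $f_{k-1},\dots,f_0$. Then*

$$V_\pi^N\ge\underline V^N,\qquad 0\le V^N-V_\pi^N\le\overline V^N-\underline V^N.$$

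(ii) *There are a compatible program on $S\times\{k,\dots,N\}$ and maximizers of its test functions such that every policy using only the actions of these maximizers loses at least $\overline V^N(s)-\underline V^N(s)$ when started in $(s,N)$.*

*Proof.* (i) The vector $y=q(s,f_j(s),\cdot)$ belongs to $M_j(s)$, and $r(s,f_j(s))=r^*(s,y)$. For the chosen $j$ we therefore have $U_{f_j}\underline V^{n-1}(s)\ge\underline V^n(s)$. Induction gives the first inequality, and (5.2) gives the second.

(ii) Enlarge the program of Theorem 5.1(iii) by admitting every $y\in\mathcal Q(s)$ in state $(s,n)$, with the same rule for rewards and transitions. By (5.4) the enlarged program is compatible, and $(s,n)\mapsto y_j(s,n)$ is a maximizer of $v_j\circ\tau$. Its value function is $\overline V^N\circ\tau$. A policy restricted to the actions $y_j(s,n)$ is a policy of the smaller program, and earns at most $\underline V^N(s)$ from $(s,N)$. ∎

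## 7. Numerical Example

A machine is in one of the age classes $s=0,1,2$. Keeping it earns $10$, $8$ or $1$, respectively. It then moves to class $\min(s+1,2)$ with probability $0.9$; otherwise it fails, and the next state is $0$. Replacing it earns nothing and leads to state $0$. We take $\beta=1$, $V^0\equiv0$ and $k=6$. The entries of Table 1 are exact.

**Table 1**

| $n$ | $V^n(0)$ | $V^n(1)$ | $V^n(2)$ |
|---|---|---|---|
| 1 | 10 | 8 | 1 |
| 2 | 18.2 | 10 | 10 |
| 3 | 20.82 | 18.82 | 18.2 |
| 4 | 29.02 | 26.462 | 20.82 |
| 5 | 36.7178 | 29.64 | 29.02 |
| 6 | 40.34778 | 37.78978 | 36.7178 |

The decision function which replaces only in state $2$ is a maximizer of $V^2,\dots,V^5$. Its transition matrix has the eigenvalues $1$ and $0.9e^{\pm2\pi i/3}$, so that $\rho=0.9$ and $\mu=0$.

Take $c=1$, $d=3$ and $p=(0.1,\,0.09,\,0.81)$, which is the distribution of the time between renewals. Table 1 gives $R^5\equiv R^6\equiv17.2$. Hence $\operatorname{sp}R^6=\eta=0$, and (4.7) has width zero. It proves that

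$$V^N=17.2+0.1V^{N-1}+0.09V^{N-2}+0.81V^{N-3}\qquad\text{for all }N>6.$$

Theorem 6.1 shows that the extrapolated policy is optimal for every horizon. Condition (T) did not have to be verified for either conclusion.

For comparison, the width of (3.1) at $N=66$ is $(60/c)\operatorname{sp}(V^6-V^{6-c})$. Table 2 gives the rounded values.

**Table 2**

| Estimate | (3.1), $c=1$ | $c=2$ | $c=3$ | $c=4$ | $c=5$ | $c=6$ | (4.7) |
|---|---|---|---|---|---|---|---|
| Width | 271.19 | 137.10 | 20.20 | 84.63 | 71.14 | 36.30 | 0 |

The six widths of (3.1) grow linearly with $N$, while that of (4.7) remains zero.
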